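# Density of Exponential Bases for Heat and Wave Boundary Value Problems via Fourier Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process priors built from exponential solutions of a partial differential equation (PDE) rely on these solutions spanning a dense subspace. Huang, Härkönen, Lange-Hegermann, and Raiță established this density for the heat and wave equations on a halfspace with Dirichlet or Neumann boundary conditions, by reduction to the Ehrenpreis–Palamodov theorem. We give a self-contained proof of about one page. It uses only Fourier series of smooth functions and linear ODEs of order at most two. One argument covers both equations, both boundary conditions, and all dimensions. It assumes no growth bound and gives convergence of all derivatives up to the boundary.

## 1 Introduction

Separation of variables expands a *periodic* solution of a linear PDE with constant coefficients into elementary solutions. Without periodicity or a growth bound, Fourier analysis does not apply directly. A solution of the heat equation on a halfspace, for instance, need not be tempered, and need not even be determined by its initial and boundary values [16].

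The established way around this obstacle is duality combined with complex analysis. It leads to the theorems of Malgrange [12], Ehrenpreis [4], and Palamodov [13], by which exponential-polynomial solutions span a dense subspace of all smooth solutions on a convex open set. These theorems underlie the Ehrenpreis–Palamodov Gaussian processes (EPGP) of [7]. Huang, Härkönen, Lange-Hegermann, and Raiță [9] introduced a variant, B-EPGP, whose basis functions also satisfy boundary conditions. Their main theorem [9, Theorem 3.6] says that this basis has dense span for the heat and wave equations on a halfspace. Its proof reflects the solution and then quotes the Ehrenpreis–Palamodov theorem.

We show that separation of variables is enough after all. On a box in $n$ space dimensions, every solution is a sum of $n+1$ solutions that are periodic up to a fixed exponential factor. The contributions of this note are:

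1. A direct expansion of any smooth solution of the heat or wave equation into exponential solutions on a box (Theorem 2.2).
2. A resulting proof of the halfspace theorem of [9] that uses no distributions, duality, complex analysis, or algebraic geometry (Theorem 3.3).
3. The corresponding statements for right-angled wedges and for rectangles (Section 3.2).

The entire proof of the halfspace theorem is in Appendix A.

## 2 Exponential Solutions from Fourier Series

Let $n\ge1$ and write $x=(x_0,x_1,\dots,x_n)$, where $x_0=t$ is time. We treat the heat equation ($m=1$) and the wave equation ($m=2$) together as $A(\partial)u=0$, with

$$
A(z)=z_0^m-z_1^2-\dots-z_n^2=\sum_{j=0}^n A_j(z_j).
$$

Thus $A_0(s)=s^m$ and $A_j(s)=-s^2$ for $j\geq1$. The function $e^{x\cdot z}$ is a solution exactly when $z$ belongs to the characteristic variety $V=\{z\in\mathbb C^{n+1}:A(z)=0\}$. We call these functions *exponential solutions*. No polynomial factors are allowed.

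**Example 2.1 (Periodic solution on a slab).** Let $u$ be a smooth solution of $u_t=u_{yy}$ on $\mathbb R\times[-1,1]$ that is $2\pi$-periodic in $t$. Then $u=\sum_k c_k(y)e^{ikt}$ with $c_k''=ikc_k$. For $k\ne0$, the $k$-th term is a combination of the two exponential solutions $e^{ikt\pm\sqrt{ik}\,y}$. Only the double root at $k=0$ produces a polynomial factor.

Our proof reduces the general case to this situation. Cutting off a solution outside a box creates an error with one term for each coordinate, and the $j$-th term vanishes on the entire slab between the two $j$-th faces of the box. We invert $A(\partial)$ on each term by Fourier series. A shift of the frequency lattice removes both the zeros of $A$ and the double roots.

A *box* is a product of compact intervals of positive length. Convergence in $C^\infty(K)$ means uniform convergence of each derivative on $K$.

**Theorem 2.2.** *Let $u$ be a smooth solution of $A(\partial)u=0$ in a neighborhood of a box $K\subset\mathbb R^{n+1}$. Then $u$ is a limit in $C^\infty(K)$ of linear combinations of $\{e^{x\cdot z}\}_{z\in V}$.*

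The statement is a special case of the classical theorems mentioned above. The proof in Appendix A.1 does not use them.

## 3 Density for Boundary Value Problems

### 3.1 Halfspaces

As in [9, Appendix D], we consider halfspaces parallel to the time axis. A rigid motion of space preserves both the equation and the span of the exponential solutions. We may therefore take

$$
\Omega=I\times\mathbb R^{n-1}\times[0,\infty),
$$

where $I$ is an open time interval, such as $\mathbb R$ or $(0,\infty)$. The problem is

$$
\begin{cases}
A(\partial)u=0&\text{in }\Omega,\\
B(\partial)u=0&\text{on }\{x_n=0\},
\end{cases}
\tag{1}
$$

with $B(z)=1$ or $B(z)=z_n$. Solutions belong to $C^\infty(\Omega)$, with the Fréchet topology of uniform convergence of each derivative on compact subsets of $\Omega$. These subsets may meet the boundary.

The B-EPGP basis consists of the sums $\sum_{z\in S}w_ze^{x\cdot z}$ with $\sum_{z\in S}w_zB(z)=0$, where $S$ is a fiber of the projection of $V$ that forgets $z_n$. (We follow the examples and Appendix C of [9]. Formula (3) there has a spurious factor $B(z)$ in the first sum.) Let $\sigma$ change the sign of the last coordinate. The fibers are then the sets $\{z,\sigma z\}$.

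**Example 3.1 (Dirichlet condition).** For $B=1$, the weights add up to zero. We obtain the multiples of $e^{x\cdot z}-e^{x\cdot\sigma z}$ and set $\varepsilon=-1$.

**Example 3.2 (Neumann condition).** For $B=z_n$, the two weights agree if $z_n\neq0$, and the single weight is free if $z_n=0$. We obtain the multiples of $e^{x\cdot z}+e^{x\cdot\sigma z}$ and set $\varepsilon=1$.

Up to scalars, the basis in both cases is

$$
\{e^{x\cdot z}+\varepsilon e^{x\cdot\sigma z}\}_{z\in V},
\tag{2}
$$

and its elements solve (1).

**Theorem 3.3 ([9, Theorem 3.6]).** *For the heat or wave equation in any dimension, with Dirichlet or Neumann boundary condition, every solution of (1) is a limit in $C^\infty(\Omega)$ of linear combinations of (2).*

The proof is in Appendix A.2. The remarks after it cover time intervals with endpoints and solutions with less boundary regularity.

### 3.2 Polygonal boundaries

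**Example 3.4 (Wedge).** For $n=2$, impose the Dirichlet condition on $x_1=0$ and the Neumann condition on $x_2=0$. On the wedge $x_1,x_2\ge0$, the basis of [9, Example 3.7] is, up to scalars,

$$
\{e^{z_0t}\sinh(z_1x_1)\cosh(z_2x_2)\}_{z\in V}.
$$

Its span is dense in the smooth solutions. To see this, perform the reflection and the averaging of Appendix A.2 once in each space variable.

Now let $R=[0,L_1]\times\dots\times[0,L_n]$. For an integer vector $k$, put $\omega_j=\pi k_j/L_j$. Set $\phi_k=\prod_j\sin(\omega_jx_j)$ with all $k_j\ge1$ in the Dirichlet case, and $\phi_k=\prod_j\cos(\omega_jx_j)$ with all $k_j\ge0$ in the Neumann case.

**Theorem 3.5 (cf. [9, Theorem D.1]).** *Consider the solutions in $C^\infty(I\times R)$ of the heat or wave equation with Dirichlet or Neumann condition on $I\times\partial R$. A dense subspace is spanned by the functions $e^{st}\phi_k$ with $s^m=-|\omega|^2$, together with the function $t$ in the case of the Neumann wave equation.*

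The proof is in Appendix B. Compared with the statement in [9], we have corrected the time factors and added the solution $t$. This solution is needed, since every other listed function has constant spatial mean in the Neumann wave case.

## 4 Related Approaches to Approximation of Solutions

The closest work is [9]. Theorem 3.3, the basis (2), and the plan of reflecting, approximating, and averaging all come from there. Our contribution is the elementary proof of the approximation step.

For a single equation on a convex set, approximation by exponential-polynomial solutions is due to Malgrange [12]; see [8, Theorem 7.3.6]. Systems are treated in [4, 13]. Runge theorems on more general domains are known for the heat equation [10], for parabolic equations with variable coefficients [5], and for other classes of operators, including quantitative versions and versions up to the boundary [1, 3]. Recent boundary completeness theorems for parabolic polynomials [2] also use Malgrange's theorem as an input.

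The ingredients of our argument have classical precedents. Inverting an exponentially conjugated operator by Fourier series on a shifted lattice is an idea we take from Hähner [6], who applied it to the Laplacian. Using a separate series for each face is the textbook method for Laplace's equation in a box [14, Section 6.2]. Decomposing a solution by cutting it off and splitting the error is familiar from the separation of singularities of holomorphic and harmonic functions. Series of exponentials have been used for Cauchy problems in [11], and composite Fourier series for equations on rectangles in [15]. We have not found the combination in Appendix A.1 used as a proof of density.

## 5 Comparison of Proofs

The proof in [9] leaves the approximation step to the Ehrenpreis–Palamodov theorem. The most economical earlier route known to us substitutes Malgrange's argument, as presented in [8, Section 7.3]. That route needs:

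- the Hahn–Banach theorem, to pass to a compactly supported distribution that annihilates the exponential solutions;
- a divisibility lemma for entire functions of several variables, applied to the Fourier–Laplace transform of this distribution;
- a growth estimate for the quotient by $A$;
- the Paley–Wiener–Schwartz theorem, to turn the quotient into a distribution with controlled support.

Appendix A.1 uses none of these. Its only estimate for $A$ is the inequality $|A|\ge1$, which is read off from an explicit formula. It also needs no fundamental solution and no existence or uniqueness theorem for a PDE. Irreducibility of $V$, which fails for the one-dimensional wave equation, plays no role.

The reflection step is shorter as well. The distributional integration by parts in [9] is replaced by the standard compatibility identity (5), which shows directly that the reflected function is smooth.

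## 6 Summary

We proved the density theorem for the B-EPGP bases of the heat and wave equations from Fourier series and linear ODEs. The key step writes a solution on a box as a sum of $n+1$ solutions on slabs, to each of which separation of variables applies. The approximating sums are explicit, and the boundary condition is imposed by averaging over a reflection.

## Appendix A. Proof of density for heat and wave equations in halfspaces

We use the basic facts about Fourier series. A smooth periodic function is the sum of its Fourier series, and its coefficients decrease *rapidly*, that is, faster than every inverse power of the frequency. Any Fourier series with rapidly decreasing coefficients converges absolutely and uniformly with all derivatives, and its sum determines its coefficients.

### A.1 Approximation on a box

*Proof of Theorem 2.2.* Write $K=K_0\times\dots\times K_n$.

**Step 1: Cut off.** Choose a smooth function $\chi(x)=\chi_0(x_0)\cdots\chi_n(x_n)$ with compact support in the open set where $u$ is a solution, and with $\chi_j=1$ near $K_j$. Put

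$$
f_j=A_j(\partial_j)(\chi u)-\chi A_j(\partial_j)u,
$$

and extend $\chi u$ and $f_j$ by zero. By the product rule, every term of $f_j$ contains a derivative of $\chi_j$. Together with $A(\partial)u=0$, this gives

$$
A(\partial)(\chi u)=f_0+\dots+f_n,\qquad f_j(x)=0\ \text{ whenever }x_j\in K_j.
\tag{3}
$$

**Step 2: Divide by $A$.** For all $\tau\in\mathbb R$ and $\xi\in\mathbb R^n$,

$$
|A(1+i\tau,i\xi)|\ge1,
\tag{4}
$$

because $A(1+i\tau,i\xi)$ equals $1+|\xi|^2+i\tau$ if $m=1$, and $(1+i(\tau+|\xi|))(1+i(\tau-|\xi|))$ if $m=2$.

Take a cube $Q=[-L,L]^{n+1}$ whose interior contains the support of $\chi$, and set

$$
a=\Big(1,\frac{i\pi}{2L},0,\dots,0\Big),\qquad \Lambda=a+\frac{i\pi}{L}\mathbb Z^{n+1}.
$$

Every point of $\Lambda$ has the form $(1+i\tau,i\xi)$ with $\xi\neq0$. If $f$ is smooth and supported in the interior of $Q$, the Fourier series of $e^{-x\cdot a}f$ gives $f=\sum_{z\in\Lambda}\hat f(z)e^{x\cdot z}$ on $Q$, with $\hat f$ rapidly decreasing. By (4), the series

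$$
u_j(x)=\sum_{z\in\Lambda}\frac{\hat f_j(z)}{A(z)}\,e^{x\cdot z}
$$

also has rapidly decreasing coefficients, and termwise differentiation gives $A(\partial)u_j=f_j$ on $Q$. By (3), we have $A(z)\widehat{\chi u}(z)=\sum_j\hat f_j(z)$. Hence $\chi u=\sum_ju_j$ on $Q$, and so

$$
u=u_0+\dots+u_n\quad\text{on }K.
$$

**Step 3: Separate variables.** Fix $j$. Let $y$ and $\zeta$ denote $x$ and $z$ with the $j$-th coordinate omitted. Grouping the terms of $u_j$ by $\zeta$ gives a series

$$
u_j(x)=\sum_\zeta c_\zeta(x_j)\,e^{y\cdot\zeta}
$$

that converges in $C^\infty(Q)$. For fixed $x_j\in K_j$, the function $A(\partial)u_j=f_j$ vanishes for *all* $y\in[-L,L]^n$, by (3). Its coefficients in $y$ therefore vanish:

$$
A_j(\partial_j)c_\zeta+\lambda_\zeta c_\zeta=0\quad\text{on }K_j,\qquad\text{where }\lambda_\zeta=\sum_{k\ne j}A_k(z_k).
$$

Here $\lambda_\zeta\neq0$. Indeed, for $j=0$ it equals $|\xi|^2$, and for $j\ge1$ we apply (4) with $\xi_j$ replaced by $0$. Since $A_j$ is a monomial, the roots $s$ of $A_j(s)+\lambda_\zeta$ are simple. Thus $c_\zeta$ is, on $K_j$, a combination of the corresponding functions $e^{sx_j}$.

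The equation $A_j(s)+\lambda_\zeta=0$ says exactly that $e^{sx_j+y\cdot\zeta}$ is an exponential solution. So on $K$, each term $c_\zeta(x_j)e^{y\cdot\zeta}$ is a combination of at most two exponential solutions. The partial sums, added over $j$, converge to $u$ in $C^\infty(K)$. ∎

### A.2 The boundary condition

*Proof of Theorem 3.3.* Let $u$ solve (1).

**Reflection.** Write the equation as $\partial_n^2u=Tu$, where $T=\sum_{j<n}A_j(\partial_j)$ differentiates only along the boundary. Then

$$
\partial_n^{2k}B(\partial)u=T^kB(\partial)u=0\quad\text{on }\{x_n=0\}\text{ for all }k\ge0.
\tag{5}
$$

Extend $u$ to $x_n<0$ by $u(x)=\varepsilon u(\sigma x)$. At $x_n=0$, the two one-sided limits of $\partial^\alpha u$ differ by the factor $\varepsilon(-1)^{\alpha_n}$. When this factor is $-1$, both limits vanish, by (5) and its tangential derivatives. The extension is therefore smooth on $I\times\mathbb R^n$. It solves the equation because $A(\sigma z)=A(z)$.

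**Averaging.** Every compact subset of $\Omega$ lies in a box $K\subset I\times\mathbb R^n$ with $\sigma K=K$. Theorem 2.2 gives linear combinations $v_N$ of exponential solutions with $v_N\to u$ in $C^\infty(K)$. Then

$$
\tfrac12(v_N+\varepsilon\, v_N\circ\sigma)\longrightarrow\tfrac12(u+\varepsilon\, u\circ\sigma)=u\quad\text{in }C^\infty(K).
$$

The functions on the left lie in the span of (2). As the compact subset was arbitrary, this span is dense. ∎

**Remark A.1 (Time intervals with endpoints).** Theorem 3.3 also holds for intervals such as $I=[0,\infty)$ or $[0,1]$. Fix $t_*$ in the interior of $I$. For $0<r<1$, the function $u(t_*+r^{2/m}(t-t_*),rx_1,\dots,rx_n)$ solves (1) on an open time interval containing $I$, so the theorem applies to it. It converges to $u$ in $C^\infty(\Omega)$ as $r\to1$.

**Remark A.2 (Less regularity at the boundary).** Suppose that $u$ is smooth only for $x_n>0$, and is $C^0$ (Dirichlet) or $C^1$ (Neumann) up to the boundary. Mollify $u$ in $(x_0,\dots,x_{n-1})$, shrinking $I$ slightly. The result $w$ satisfies the equation and the boundary condition, and all its tangential derivatives are continuous up to the boundary. The identity $\partial_n^2w=Tw$ and one integration in $x_n$ give the same for all other derivatives. Theorem 3.3 thus applies to $w$. Letting the mollification radius tend to zero, we approximate $u$ by the span of (2) in the $C^\infty$ topology of the open halfspace.

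## Appendix B. Proof of density in rectangles

This is the separation of variables argument of [9], with (5) in place of the distributional computation.

*Proof of Theorem 3.5.* The reflection step of Appendix A.2 is local, so it applies to each face of $R$. Extend a solution $u$ to be $2L_1$-periodic in $x_1$, and odd (Dirichlet) or even (Neumann) about $x_1=0$. It then has the same parity about every hyperplane $x_1\in L_1\mathbb Z$, so it is a smooth solution. It still satisfies the conditions on the other faces, and we repeat the construction for $x_2,\dots,x_n$.

By parity, the spatial Fourier series of the extension is $\sum_kc_k(t)\phi_k$. It converges with all derivatives, locally uniformly in $t$. The equation gives $c_k^{(m)}=-|\omega|^2c_k$. Hence $c_k$ is a combination of the functions $e^{st}$ with $s^m=-|\omega|^2$, unless $m=2$ and $k=0$. That case occurs only for the Neumann condition, and there $c_0$ is a combination of $1$ and $t$. ∎
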